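# On Learning Random DNF Formulas Under Nearly Uniform Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract:** Random polynomial-size DNF formulas can be learned efficiently from uniform examples. We determine how much non-uniformity statistical query (SQ) algorithms for this problem can tolerate. The target is a random monotone or non-monotone DNF with $t=n^{\Theta(1)}$ terms of length $\log t+O(1)$, and all labels are correct. The example distribution is unknown and may depend on the target, but it gives every point probability $(1\pm\eta)2^{-n}$.

If $\eta\le(\log n)^{O(1)}/\sqrt t$, the target can be recovered exactly in polynomial time. If $\eta\ge(\log n)^{\omega(1)}/\sqrt t$, no polynomial-cost SQ algorithm does noticeably better than a constant hypothesis. For $\eta=t^{-\beta}$ with fixed $0<\beta<1/2$, the SQ cost of learning is $n^{(\sigma+o(1))\log t}$, where $\sigma<1/2$ has binary entropy $1-2\beta$. The same threshold and exponent govern learning to error $o(1)$ from exactly uniform examples whose labels are flipped with adversarially chosen probabilities of at most $\eta$.

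**ACM Classification:** I.2.6, F.2.2, G.3

**AMS Classification:** 68Q32, 68Q17, 60C05

**Key words and phrases:** computational learning theory, random DNF, statistical queries, Massart noise, Stein–Chen method

## 1 Introduction

### 1.1 Motivation and background

A DNF formula is a disjunction of terms, each of which is a conjunction of literals. Valiant [17] asked whether such formulas can be learned efficiently. Under the uniform distribution, $t$-term DNF can be learned to constant error in time $n^{O(\log t)}$ [18]. Statistical query algorithms [12] cannot bring this down to a polynomial [4], and Foroughmand-Araabi and Goliaei [8] recently proved a superpolynomial SQ lower bound even for monotone DNF.

Random formulas are easier. Following a suggestion of Aizenstein and Pitt [1], Jackson and Servedio [11] considered formulas with $t$ independent random terms of length about $\log t$. They used second-order Fourier coefficients to learn such formulas in polynomial time, for $t\le n^{2-\gamma}$ in the monotone case and $t\le n^{3/2-\gamma}$ in general. Jackson, Lee, Servedio and Wan [10] and Sellie [13, 14] later handled every polynomial $t$.

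All of these results assume uniform examples. Some assumption is needed: Angluin, Eisenstat, Kontorovich and Reyzin [3] showed that random DNF cannot be weakly learned with polynomially many statistical queries if the distribution is arbitrary. This leaves a wide gap. One might expect a random DNF to stay easy if the probability of each example is within a factor of two of uniform, or at least if it is within one percent. We show that much smaller changes make it hard for SQ algorithms.

The other closely related lower bound concerns label noise. Dachman-Soled, Feldman, Tan, Wan and Wimmer [7] showed that the Tribes function on $N$ variables is $O(N^{-1/3})$-close to a bounded function with no Fourier coefficients below degree $\Omega(\log N/\log\log N)$. This gives an SQ lower bound for agnostic learning. It applies to random monotone DNF with few terms, since these are copies of Tribes. It does not cover noiseless labels or formulas whose terms overlap.

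### 1.2 Our results

Call a distribution on $\{0,1\}^n$ *$\eta$-uniform* if each point has probability between $(1-\eta)2^{-n}$ and $(1+\eta)2^{-n}$. A target with $t=n^{\Theta(1)}$ terms of length $\log t+O(1)$ is drawn from either of the two models of [11]. An adversary sees the target and chooses an $\eta$-uniform distribution, which is not revealed to the learner.

An SQ algorithm that makes $q$ queries of tolerance $\tau$ has *cost* $q/\tau^2$. We obtain the following costs, where $H$ is the binary entropy function.

| Distortion $\eta$ | SQ cost of learning |
|---|---|
| at most $(\log n)^{O(1)}/\sqrt t$ | $n^{O(1)}$ |
| at least $(\log n)^{\omega(1)}/\sqrt t$ | $n^{\omega(1)}$ |
| $t^{-\beta}$, for fixed $0<\beta<1/2$ | $n^{(\sigma+o(1))\log t}$, where $H(\sigma)=1-2\beta$ and $\sigma<1/2$ |
| between $t^{-o(1)}$ and $n^{O(1)}$ | $n^{(1/2+o(1))\log t}$ |

The lower bounds rule out any constant advantage over the best constant hypothesis. The upper bounds are also running times. In the first and third rows the algorithm recovers the formula exactly, and in the last it achieves any inverse-polynomial error. Theorems 3.7, 4.6 and 4.7 and Corollary 5.1 give the precise statements.

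Theorem 5.2 gives the same threshold and exponent for label noise under the uniform distribution. Compared with the bound stated in [7], it lowers the noise rate from roughly $t^{-1/3}$ to $t^{-1/2+\gamma}$ and raises the cost to $n^{\Omega(\log t)}$. The noise is bounded at every point, and $t$ may be any polynomial.

Our lower bounds apply only to SQ algorithms, and they use the adversary's freedom to choose the distribution after seeing the target.

The construction starts from an idea used in [7]: delete a small low-degree Fourier part. We apply this to each term $T_i$, obtaining a function $\varphi_i$. The product of $\varphi_i$ with any bounded function that does not depend on $T_i$ is invisible to statistical queries.

The main difficulty is that labels must stay correct. We therefore need two combinations of invisible functions, one essentially supported on the negative examples and one on the positive examples, each almost constant on its support. A product works for the negative examples. For the positive examples we use the solution of the Stein–Chen equation for the Poisson distribution [6], together with an exact integral identity that removes the residual weight from the negative examples.

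Section 2 contains preliminaries. Section 3 proves the lower bound and Section 4 gives the algorithms. Section 5 combines them and treats label noise, and Section 6 lists open questions.

## 2 Preliminaries

As in [11], a formula from $\mathcal M_n^{t,k}$ is the OR of $t$ independent terms, each the AND of $k$ distinct uniformly chosen variables. In $\mathcal D_n^{t,k}$, each literal is also negated independently with probability $1/2$. Everything below holds for both models. We write $f=T_1\vee\dots\vee T_t$ for the target and $T$ for a single term.

Fix an integer $c\ge2$. **Throughout the paper we assume**
$$n^{1/c}\le t\le n^c,\qquad \lambda:=t/2^k\in[1/c,\,c].$$
Thus $k=\log t+O(1)=\Theta(\log n)$, where $\log$ is to base 2. Implied constants may depend on $c$, and $n$ is sufficiently large.

Boolean functions take values in $\{0,1\}$. Expectations over $x$ are uniform unless a distribution is indicated. We write $\langle g,h\rangle=\mathbf E_x[gh]$ and $\|h\|^2=\langle h,h\rangle$. For a set $S$ of variables, $\chi_S(x)=(-1)^{\sum_{j\in S}x_j}$ and $\hat h(S)=\langle h,\chi_S\rangle$.

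Let $\mathrm{var}(T)$ be the set of variables of $T$. For $S\subseteq\mathrm{var}(T)$, let $\chi_S^T=\pm\chi_S$, with the sign chosen so that $\chi_S^T=1$ whenever $T=1$. Then
$$T=2^{-k}\sum_{S\subseteq\mathrm{var}(T)}\chi_S^T .$$
Let $T^{\le s}$ be the part of this sum with $|S|\le s$, and put
$$\rho_s=2^{-k}\sum_{j\le s}\binom kj .$$
We have $|T^{\le s}|\le\rho_s$ everywhere, and $\|T^{\le s}\|^2=\rho_s2^{-k}$.

### 2.1 Tail bounds

Besides Hoeffding's inequality we use three standard bounds [2, 5].

**Chernoff bound.** If $X$ is binomial and $u\ge6\mathbf E X$, then $\Pr[X\ge u]\le2^{-u}$.

**Bernstein bound.** If the $X_i$ are independent, $|X_i|\le a$ and $\sum_i\mathbf EX_i^2\le V$, then
$$\Pr\Big[\Big|\sum_i(X_i-\mathbf EX_i)\Big|>u\Big]\le2\exp\Big(-\frac{u^2}{2V+2au}\Big).$$

**Local lemma.** Let events $E_j$, of probabilities $p_j\le1/4$, be determined by independent variables. Suppose that for each $j$, the probabilities of the events sharing a variable with $E_j$ sum to at most $1/4$. Then the probability that no event occurs is at least $\prod_j(1-2p_j)\ge\exp(-4\sum_jp_j)$.

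### 2.2 The learning model

The *density* of a distribution $D$ is $w(x)=2^nD(x)$. So $D$ is $\eta$-uniform if $|w(x)-1|\le\eta$ for all $x$. We allow $\eta>1$.

An SQ algorithm submits functions $\psi:\{0,1\}^n\times\{0,1\}\to[-1,1]$. For each one, an oracle returns some number within $\tau$ of $\mathbf E_{x\sim D}[\psi(x,f(x))]$. The algorithm knows $n,t,k,\eta$ and the formula model, and has no other access to $f$ or $D$. It may be adaptive and randomized, and may output any Boolean hypothesis $h$. Its error is $\Pr_D[h\ne f]$. If it makes at most $q\ge1$ queries of tolerance $\tau\le1$, its cost is $q/\tau^2$.

Put $\varepsilon_0=\min\{e^{-\lambda},1-e^{-\lambda}\}$. We say that an algorithm *fails* if, with probability $1-o(1)$ over $f$ and its own coins, its error is at least $\varepsilon_0-o(1)$. For the distributions we construct, the best constant hypothesis has error $\varepsilon_0+o(1)$ with high probability. If $\lambda\to\ln2$, failing means having error at least $1/2-o(1)$.

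## 3 Hiding a random DNF

### 3.1 The high-degree part of a random term

Fix an integer $0\le s<k$ and let $B=\binom n{s+1}$. Note that $B=e^{O(k^2)}$. Define
$$\varphi_T=\frac{T-T^{\le s}}{1-\rho_s},\qquad \bar\varphi=\mathbf E_T[\varphi_T].$$
The function $\varphi_T$ is the average of $\chi_S^T$ over the subsets $S\subseteq\mathrm{var}(T)$ with $|S|>s$. Hence $|\varphi_T|\le1$, and $\varphi_T=1$ whenever $T=1$.

**Lemma 3.1.** *For every fixed real function $h$, we have $\mathbf E_T\langle\varphi_T,h\rangle^2\le\|h\|^2/B$. Also $\|\bar\varphi\|^2\le1/B$.*

*Proof.* By convexity, $\langle\varphi_T,h\rangle^2$ is at most the average of $\hat h(S)^2$ over the subsets $S\subseteq\mathrm{var}(T)$ with $|S|>s$. Choose $T$ at random and then choose such an $S$ at random. Given its size $j$, the set $S$ is uniform among all $j$-sets, and $s+1\le j\le k\le n/2$. So no set has probability more than $1/B$, and Parseval's identity gives the first claim.

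Taking $h=\bar\varphi$ gives $\|\bar\varphi\|^2=\mathbf E_T\langle\varphi_T,\bar\varphi\rangle\le\|\bar\varphi\|/\sqrt B$, which is the second claim. □

Call $x$ *typical* if its Hamming weight is within $n^{2/3}$ of $n/2$ and $|t\bar\varphi(x)|\le1/n$. This notion does not depend on $f$.

**Lemma 3.2.** *A uniform $x$ is atypical with probability $O(n^2t^2/B)$. For a fixed typical $x$ and a random term with randomly ordered literals, each of the $2^k$ patterns of truth values of the literals has probability $(1+o(1))2^{-k}$, uniformly in $x$.*

*Proof.* By Hoeffding's inequality, Markov's inequality and Lemma 3.1, the first probability is at most $2e^{-2n^{1/3}}+n^2t^2/B$. The first summand is less than $1/B$.

In the non-monotone model the pattern is exactly uniform. In the monotone model its probability is a product of $k$ factors, each equal to $1/2+O(n^{-1/3})$. □

The values $T(x)$ and $\varphi_T(x)$ are fixed functions of this pattern. So for typical $x$, the mean over $T$ of any nonnegative function of these two values is $1+o(1)$ times its mean for fixed $T$ and uniform $x$.

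### 3.2 Properties of random DNF

For the rest of Section 3, write $\rho=\rho_s$ and assume
$$\rho\le k^{-10},\qquad B\ge(nt)^4. \tag{3.1}$$
Put $\Delta=k^{3/2}\sqrt\rho$ and $\theta=k^3$. Then $\Delta\ge2^{-k/2}$ and $\theta\Delta\le k^{-1/2}$.

Define the *residue* $r_T=T-\varphi_T$. It vanishes where $T=1$, and equals $T^{\le s}/(1-\rho)$ elsewhere. Therefore
$$|r_T|\le2\rho,\qquad\|r_T\|^2\le4\rho2^{-k}. \tag{3.2}$$
Let $\mu(x)=t\,\mathbf E_T[r_T(x)]$ for typical $x$, and let $\mu(x)=\lambda$ otherwise. The function $\mu$ does not depend on $f$. By Lemma 3.2 and the bound on $t\bar\varphi(x)$, we have $\mu(x)=\lambda+o(1)$ uniformly in $x$.

Write $\varphi_i$ and $r_i$ for the functions belonging to $T_i$. We often omit the argument $x$. Call $x$ *good* for $f$ if it is typical and
$$\Big|\sum_ir_i-\mu\Big|\le\Delta,\qquad\sum_ir_i^2\le\Delta^2 .$$

**Lemma 3.3.** *$\Pr_{f,x}[x\text{ is not good for }f]=O(1/\sqrt B)$.*

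*Proof.* By Lemma 3.2 and (3.1), atypical points contribute $O(1/\sqrt B)$.

Fix a typical $x$. The $r_i(x)$ are independent, and $\sum_i\mathbf Er_i^2\le8\lambda\rho$ by (3.2) and Lemma 3.2. By Bernstein's bound, the first condition is violated with probability at most $2e^{-\Omega(\Delta^2/\rho)}=e^{-\Omega(k^3)}$.

For the second condition, note that $8\lambda\rho\le\Delta^2/2$. Apply Bernstein's bound to the $r_i^2$ with $a=4\rho^2$, $V=32\lambda\rho^3$ and $u=\Delta^2/2$. This again gives $e^{-\Omega(k^3)}$, which is less than $1/B$. □

**Lemma 3.4.** *Let $x$ be good, let $|u|\le\theta$, and let $J$ contain all of the indices $1,\dots,t$ with at most one exception. Then*
$$\prod_{j\in J}(1-ur_j)=e^{-u(\mu+\xi)}\quad\text{for some }|\xi|\le3\Delta .$$

*Proof.* Each $|r_j|\le\Delta$. So $|ur_j|\le1/2$, and $\sum_{j\in J}r_j$ is within $2\Delta$ of $\mu$. Now use $|\ln(1-z)+z|\le z^2$ for $|z|\le1/2$, together with $u^2\sum_jr_j^2\le|u|\theta\Delta^2\le|u|\Delta$. □

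### 3.3 Weighting the negative and positive examples

Let $R$ be the *reference distribution* on pairs $(x,y)$ in which $x$ is uniform and the label is $y$ with probability $R_y(x)$, where
$$R_0=e^{-\mu},\qquad R_1=1-e^{-\mu}.$$
We construct two functions of the form
$$G_y=R_y+\sum_{i=1}^t\varphi_iK_{y,i},\qquad y\in\{0,1\}, \tag{3.3}$$
where **$|K_{y,i}|\le2$ and $K_{y,i}$ does not depend on $T_i$**. The aim is for $G_y$ to be nearly the indicator of $f=y$.

Let $[z]$ denote the point of the interval $[-2,2]$ nearest to $z$. Let $N=\sum_jT_j$ count the satisfied terms, and let $N_i=\sum_{j\ne i}T_j$. For integers $m\ge0$ define
$$a_m=\int_0^1u^me^{-\mu u}\,du\in[0,1].$$
Direct integration and integration by parts give
$$a_0=R_1/\mu,\qquad ma_{m-1}-\mu a_m=e^{-\mu}\quad(m\ge1). \tag{3.4}$$
This is the Stein–Chen equation for the event that a Poisson variable of mean $\mu$ is zero. Now set
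$$K_{0,i}=-\Big[R_0\int_0^1\prod_{j\ne i}(1-u\varphi_j)\,du\Big],$$
$$K_{1,i}=\begin{cases}a_{N_i}&\text{if }N_i\ge1,\\[2pt] [R_1I_i]&\text{if }N_i=0,\end{cases}\qquad\text{where}\quad I_i=\int_0^\theta\prod_{j\ne i}(1-ur_j)\,du .$$
These functions have the two properties required after (3.3).

**Lemma 3.5.** *Let $x$ be good for $f$.*

1. *If $f(x)=0$, then $G_0=1+O(\Delta)$ and $|G_1|\le e^{-\Omega(k^3)}$.*
2. *If $f(x)=1$, then $G_0=0$ and $G_1=1+O(\Delta)$.*

*Proof.* We begin with $G_0$. For $0\le u\le1$ we have $0\le1-u\varphi_j\le1+ur_j$. By Lemma 3.4, the quantity inside the brackets in $K_{0,i}$ lies in $[0,e^{3\Delta}]$, so it is not truncated. Integrating the derivative of $\prod_j(1-u\varphi_j)$ over $0\le u\le1$ then gives
$$G_0=e^{-\mu}\prod_j(1-\varphi_j).$$
If $f(x)=1$, some $\varphi_j$ equals 1, so $G_0=0$. If $f(x)=0$, then $\varphi_j=-r_j$ for all $j$, and Lemma 3.4 with $u=-1$ gives $G_0=1+O(\Delta)$.

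We turn to $G_1$. By Lemma 3.4,
$$\frac{1-e^{-\theta(\mu+3\Delta)}}{\mu+3\Delta}\le I_i\le\frac1{\mu-3\Delta}.$$
Since $\mu=\Theta(1)$ and $e^{-\theta\mu}\le\Delta$, we get $R_1I_i=a_0+O(\Delta)$. In particular $R_1I_i$ is not truncated.

Suppose $N=0$. Then every $N_i=0$ and $\varphi_i=-r_i$. Integrating the derivative of $\prod_j(1-ur_j)$ over $0\le u\le\theta$ gives the exact identity
$$G_1=R_1\Big(1-\sum_ir_iI_i\Big)=R_1\prod_j(1-\theta r_j).$$
By Lemma 3.4 this is $e^{-\Omega(k^3)}$.

Suppose $N\ge1$. A satisfied term has $\varphi_i=1$ and $N_i=N-1$. So the satisfied terms contribute exactly $Na_{N-1}$ to (3.3) if $N\ge2$, and $a_0+O(\Delta)$ if $N=1$.

An unsatisfied term has $\varphi_i=-r_i$ and $N_i=N$. The residues of the satisfied terms vanish, so the unsatisfied terms contribute $-a_N\sum_{i=1}^tr_i=-\mu a_N+O(\Delta)$. By (3.4),
$$G_1=R_1+Na_{N-1}-\mu a_N+O(\Delta)=1+O(\Delta).\qquad\square$$

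We can now define the hard distribution. Put
$$W(x)=\begin{cases}G_{f(x)}(x)&\text{if }x\text{ is good for }f,\\1&\text{otherwise,}\end{cases}\qquad\quad w=\frac W{\mathbf E_xW},$$
and let $D_f$ have density $w$. By Lemma 3.5, for every $f$ and every $x$, both $W(x)$ and $w(x)$ equal $1+O(\Delta)$. Since $\Delta=o(k^2\sqrt\rho)$, the distribution $D_f$ is always $k^2\sqrt\rho$-uniform.

### 3.4 The lower bound

**Lemma 3.6.** *Fix $q'$ queries independently of $f$, and let $\tau'>0$. Except with probability*
$$O\Big(\frac{q't^2}{\tau'^2B}+\frac t{\tau'\sqrt B}\Big)$$
*over $f$, for each of these queries $\psi$, both $\mathbf E_x[W\psi(x,f(x))]$ and $\mathbf E_{D_f}[\psi(x,f(x))]$ are within $\tau'$ of $\mathbf E_R\psi$.*

*Proof.* For a fixed query $\psi$, define
$$L(\psi)=\sum_{y\in\{0,1\}}\sum_{i=1}^t\big\langle\varphi_i,\ K_{y,i}\,\psi(\cdot,y)\big\rangle .$$
Condition on all terms other than $T_i$. Then $K_{y,i}\psi(\cdot,y)$ is a fixed function of norm at most 2. By Lemma 3.1, each summand therefore has second moment at most $4/B$. The triangle inequality gives
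$$\mathbf E_f[L(\psi)^2]\le16t^2/B. \tag{3.5}$$

Next let $\Gamma=\sum_y\mathbf E_x\big|W\cdot\mathbf 1[f=y]-G_y\big|$. The integrand is at most $e^{-\Omega(k^3)}$ at good points by Lemma 3.5, and is $O(t)$ everywhere by (3.3). So Lemma 3.3 gives $\mathbf E_f\Gamma=O(t/\sqrt B)$.

By (3.3), $\sum_y\langle G_y,\psi(\cdot,y)\rangle=\mathbf E_R\psi+L(\psi)$. Hence
$$\big|\mathbf E_x[W\psi(x,f(x))]-\mathbf E_R\psi\big|\le|L(\psi)|+\Gamma .$$
Taking $\psi=1$ shows that $\mathbf E_x|w-W|=|1-\mathbf E_xW|\le|L(1)|+\Gamma$. Both deviations in the lemma are therefore at most
$$|L(\psi)|+\big(|L(1)|+2\Gamma\big).$$
The part in parentheses does not depend on $\psi$ and has mean $O(t/\sqrt B)$. Bound it by $\tau'/2$ using Markov's inequality. Bound each $|L(\psi)|$ by $\tau'/2$ using (3.5) and a union bound. □

**Theorem 3.7.** *Let $t,k$ be as in Section 2, and draw $f$ from $\mathcal M_n^{t,k}$ or $\mathcal D_n^{t,k}$. Let $s\ge0$ satisfy $\rho_s\le k^{-10}$, and let $\eta\ge k^2\sqrt{\rho_s}$. There are $\eta$-uniform distributions $D_f$, depending on $f$, and a valid SQ oracle for them, against which every algorithm of cost at most*
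$$\binom n{s+1}\Big/(nt)^4$$
*fails.*

*Proof.* Every algorithm has cost at least 1, so we may assume (3.1). The oracle answers $\mathbf E_R\psi$ whenever this is a valid answer, and gives the true expectation otherwise. The use of such an oracle is standard [4, 15].

Fix the algorithm's coins and run it for at most $q$ queries with the answers $\mathbf E_R\psi$. This produces queries and a hypothesis $h$ that do not depend on $f$. Add the two queries $\mathbf 1[h(x)\ne y]$ and $y$, and apply Lemma 3.6 with $q'=q+2$ and $\tau'=\tau/n$. Since $q/\tau^2\le B/(nt)^4$, the exceptional probability is $O(1/(nt))$.

Outside the exceptional event, the real run coincides with this run and outputs $h$. Moreover,
$$\Pr_{D_f}[h\ne f]\ge\Pr_R[h(x)\ne y]-\frac1n\ge\mathbf E_x\min\{R_0,R_1\}-\frac1n=\varepsilon_0-o(1).$$
The query $y$ shows that $\Pr_{D_f}[f=1]=1-e^{-\lambda}+o(1)$, so the best constant hypothesis has error $\varepsilon_0+o(1)$. □

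## 4 Learning under nearly uniform distributions

Our first algorithm detects co-occurring variables from Fourier coefficients and discards false terms using negative examples, as in [11]. Higher-order tests, and structural lemmas like those below, appear in [10, 13, 14]. What we add is a count of how many terms a perturbation can hide, and an iteration that then recovers those terms too.

### 4.1 Well-behaved formulas

Let $d=2c+2$. For a set $S$ of variables, let $\deg(S)$ be the number of terms $T_i$ with $S\subseteq\mathrm{var}(T_i)$. Borrowing a name from [11], call $f$ *well-behaved* if

- (a) $\deg(S)\le1$ whenever $|S|=d-1$, and
- (b) $\deg(S)\le k^2\big(1+t(k/n)^{|S|}\big)$ whenever $1\le|S|\le d$.

**Lemma 4.1.** *A random $f$ is well-behaved with probability $1-o(1)$.*

*Proof.* Some two terms share $d-1$ variables with probability at most $t^2(k^2/n)^{d-1}=o(1)$. By the Chernoff bound, (b) is violated with probability at most $dn^d2^{-k^2}=o(1)$. □

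For any term $T$ of length $k$, let $f_{-T}$ be $f$ with $T$ deleted if it is present.

**Lemma 4.2.** *There is a constant $\alpha=\alpha(c)>0$ such that $\Pr_x[f_{-T}=0\mid T=1]\ge\alpha$ for every well-behaved $f$ and every term $T$ of length $k$.*

*Proof.* Fix the variables of $T$ so as to satisfy it. By (a), at most one term of $f_{-T}$ has more than $2k/3$ variables in $\mathrm{var}(T)$. If such a term exists and is not already false, it has a free variable, because it differs from $T$. Fix that variable so as to falsify it. This costs a factor of $1/2$ in probability.

At most $k+1$ variables are now fixed. By (a), at most $\binom{k+1}{d-1}$ of the remaining terms contain $d-1$ or more of them. Each of these terms is satisfied with probability at most $2^{1-k/3}$, so their probabilities sum to $o(1)$. Every other remaining term is satisfied with probability at most $2^{d-k}$.

The sum of all the probabilities is thus at most $2^dc+1$. By (b), the sum over the terms sharing a variable with a given term is at most $k^3(1+tk/n)2^{d-k}+o(1)=o(1)$. The local lemma gives the claim with $\alpha=\frac12\exp(-4(2^dc+1))$. □

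**Lemma 4.3.** *Let $f'$ be the OR of any subset of the terms of a well-behaved $f$. Suppose that $S$ contains a $d$-set $S_0$ that lies in no term of $f'$. Then $|\widehat{f'}(S)|=o(2^{-k})$, uniformly in $f$, $f'$ and $S$.*

*Proof.* Assign the variables outside $S_0$ at random. Call a term of $f'$ *live* if all its literals outside $S_0$ are true. If some variable of $S_0$ occurs in no live term, the restricted function ignores that variable, and the assignment contributes zero to $\widehat{f'}(S)$.

Otherwise there are a partition $S_1,\dots,S_j$ of $S_0$ and $j$ distinct live terms containing the respective parts. The hypothesis forces $j\ge2$. By (a), any $j\le d$ distinct terms have at least $jk-O(1)$ variables outside $S_0$, so they are all live with probability $O(2^{-jk})$. By (b), a given partition therefore occurs with probability at most
$$O(1)\prod_{l=1}^j\frac{\deg(S_l)}{2^k}\le k^{O(1)}\prod_{l=1}^j\max\{t^{-1},n^{-|S_l|}\}.$$
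If some maximum equals $t^{-1}$, the last product is at most $t^{-1}\max\{t^{-1},n^{-1}\}$, because $j\ge2$. Otherwise it equals $n^{-d}\le1/(tn)$. There are $O(1)$ partitions, so $|\widehat{f'}(S)|\le k^{O(1)}n^{-1/c}/t=o(2^{-k})$. □

### 4.2 Identifying co-occurring variables

Let $F$ be a set of terms of $f$ that have already been found. Let $f_F$ be their OR, and put $g=f-f_F$. Call the other terms of $f$ *missing*.

**Lemma 4.4.** *Let $f$ be well-behaved and let $T$ be a missing term. Let $A\subseteq\mathrm{var}(T)$ with $|A|\ge d-1$, and let $S=A\cup\{j\}$ with $j\notin A$. If $j\in\mathrm{var}(T)$, then $|\hat g(S)|\ge(\alpha-o(1))2^{-k}$. Otherwise $|\hat g(S)|=o(2^{-k})$.*

*Proof.* Let $S_0$ consist of $j$ and any $d-1$ elements of $A$. By (a), no term other than $T$ contains $S_0$. If $j\notin\mathrm{var}(T)$, apply Lemma 4.3 to $f$ and to $f_F$.

If $j\in\mathrm{var}(T)$, write
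$$g=f_{-T}-f_F+T\cdot(1-f_{-T}).$$
Lemma 4.3 applies to the first two summands. Since $\chi_S$ is constant where $T=1$, the coefficient of the third is $\pm2^{-k}\Pr[f_{-T}=0\mid T=1]$. Now apply Lemma 4.2. □

Fix $s$ with $d\le s\le k/2$, and use tolerance $\tau=\alpha2^{-k}/8$. One *round* of the algorithm is as follows.

1. For each $s$-set $S$, query $y(1-f_F(x))\chi_S(x)$. *Mark* $S$ if the answer has absolute value at least $4\tau$.
2. For each $(s-1)$-set $A$, form the set $A\cup\{j\notin A:A\cup\{j\}\text{ is marked}\}$. If it has size $k$, *propose* all $2^k$ terms on these variables.
3. For each proposed term $T$, query $(1-y)T(x)$. Add $T$ to $F$ if the answer is at most $2\tau$.

Under an $\eta$-uniform distribution with $\eta\le1/2$, Step 3 accepts exactly the proposed terms that belong to $f$. Indeed, the expectation is zero for a term of $f$, and by Lemma 4.2 it is at least $(1-\eta)\alpha2^{-k}\ge4\tau$ for any other term.

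**Lemma 4.5.** *Let $f$ be well-behaved. Suppose that, for some real function $\nu$, each answer in Step 1 is within $\tau$ of $\hat g(S)+\hat\nu(S)$. Then the number of missing terms that are not proposed is at most*
$$\frac{64k^22^k\|\nu\|^2}{\alpha^2\rho_s}.$$

*Proof.* Call an $s$-set *spoiled* if $|\hat\nu(S)|>\tau$. By Parseval's identity there are at most $\|\nu\|^2/\tau^2$ spoiled sets.

Let $T$ be missing, and suppose that some $(s-1)$-set $A\subseteq\mathrm{var}(T)$ lies in no spoiled set. By Lemma 4.4, the answer for $A\cup\{j\}$ has absolute value at least $(6-o(1))\tau$ if $j\in\mathrm{var}(T)$, and at most $(2+o(1))\tau$ otherwise. So $T$ is proposed.

Thus if $T$ is not proposed, each of its $\binom k{s-1}$ subsets of size $s-1$ lies in a spoiled set. By (a), different terms have no such subset in common. Each spoiled set contains $s$ sets of size $s-1$. Hence the number of these terms is at most
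$$\frac s{\binom k{s-1}}\cdot\frac{\|\nu\|^2}{\tau^2}=\frac{k-s+1}{\binom ks}\cdot\frac{64\cdot4^k\|\nu\|^2}{\alpha^2}.$$
Finally, $\binom ks\ge\rho_s2^k/k$ because $s\le k/2$. □

### 4.3 Reconstructing the formula

**Theorem 4.6.** *Let $t,k$ be as in Section 2, let $2c+2\le s\le k/2$, and let $\eta\le k^{-2}\sqrt{\rho_s}$. There is an SQ algorithm with tolerance $\Omega(1/t)$, and with time and cost $n^{s+O(1)}$, that outputs exactly the terms of $f$ for every well-behaved $f$ and every $\eta$-uniform distribution.*

*Proof.* Start with $F$ empty and perform $\lfloor\log t\rfloor+1$ rounds. Suppose that $m$ terms are missing at the start of a round.

The expectation of the query in Step 1 is $\widehat{wg}(S)$, so Lemma 4.5 applies with $\nu=(w-1)g$. The function $g$ is Boolean and is supported on the points satisfying a missing term. Hence $\|\nu\|^2\le\eta^2m2^{-k}$. After the round, the number of missing terms is at most
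$$\frac{64k^2\eta^2}{\alpha^2\rho_s}\,m\le\frac{64}{\alpha^2k^2}\,m\le\frac m2 .$$
So no term is missing at the end. Each round makes at most $\binom ns+2^k\binom n{s-1}$ queries. □

By Hoeffding's inequality, all of these queries can be answered, with probability $1-o(1)$, from $t^2(\log n)^{O(1)}$ random examples.

### 4.4 Larger distortion

Once the degree passes $k/2$, the low-degree part of a term approximates the term well. As a result, the exponent stops growing. The algorithm below boosts parities, in the spirit of [9].

**Theorem 4.7.** *Let $t,k$ be as in Section 2, and let $\eta$ and $1/\varepsilon$ be at most $n^{O(1)}$. There is an SQ algorithm with time and cost $n^{(1/2+o(1))\log t}$ that, with probability $1-o(1)$ over $f$, achieves error $\varepsilon$ under every $\eta$-uniform distribution $D$.*

*Proof.* Take $s=\lceil k/2+k^{2/3}\rceil$. By Hoeffding's inequality, $\delta:=1-\rho_s\le k^{-3}$. The function $T-T^{\le s}=\delta\varphi_T$ is bounded by $\delta$ and has squared norm $\delta2^{-k}$.

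Fix a typical $x$. The sum $\sum_i\delta\varphi_i(x)$ has mean at most $1/n$ in absolute value. By Lemma 3.2, the second moments of its summands total at most $2\lambda\delta$. By Bernstein's bound, its absolute value exceeds $1/4$ with probability $e^{-\Omega(k^3)}$. The atypical points have measure $n^{-\omega(1)}$.

So by Markov's inequality, with probability $1-o(1)$ over $f$, the set $X$ on which $|\sum_i\delta\varphi_i|>1/4$ has uniform measure $n^{-\omega(1)}$. In that case $D(X)=n^{-\omega(1)}$ too. Put
$$Y=2f-1,\qquad P=4\sum_iT_i^{\le s}-2,\qquad M=4t+2 .$$
Outside $X$, the polynomial $P$ is within 1 of $4\sum_iT_i-2$, so $YP\ge1$ there. Also $P$ has degree at most $s$, and $\sum_S|\hat P(S)|\le M$.

Let $\gamma=\varepsilon/(2M)$. The algorithm maintains a polynomial $Q$, initially zero, with loss $\ell=\max\{0,1-YQ\}$. It estimates $\mathbf E_D[\ell Y\chi_S]$ to within $\gamma/4$ for all $|S|\le s$. If some estimate has absolute value at least $3\gamma/4$, it adds $\pm(\gamma/2)\chi_S$ to $Q$, with the sign of that estimate, and repeats. Otherwise it outputs $\mathbf 1[Q>0]$.

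If a step changes $YQ$ by $z$, the new squared loss is at most $(\ell-z)^2$. Each step therefore lowers $\mathbf E_D\ell^2$ by at least $\gamma^2/2-\gamma^2/4=\gamma^2/4$. So there are at most $4/\gamma^2$ steps, and $\ell\le1+2/\gamma$ throughout. Inverse-polynomial tolerance suffices, and the time and cost are $n^{s+O(1)}$.

When the algorithm stops, all the correlations are at most $\gamma$ in absolute value. Hence
$$\varepsilon/2=M\gamma\ge\mathbf E_D[\ell YP]\ge\mathbf E_D\ell-(M+1)(1+2/\gamma)D(X).$$
Thus $\mathbf E_D\ell\le\varepsilon$. Since $\ell\ge1$ at every misclassified point, the error is at most $\varepsilon$. □

## 5 The threshold and the exponent

### 5.1 Correct labels

Theorems 3.7 and 4.6 place the transition for degree $s$ within a factor $k^2$ of $\sqrt{\rho_s}$ on either side. It remains to evaluate $\rho_s$.

**Corollary 5.1.** *Let $t,k$ be as in Section 2, draw $f$ from $\mathcal M_n^{t,k}$ or $\mathcal D_n^{t,k}$, and let an adversary then choose an unknown $\eta$-uniform distribution. The algorithms below succeed with probability $1-o(1)$.*

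1. *If $\eta\le(\log n)^{O(1)}/\sqrt t$, then $f$ can be recovered exactly with polynomial time and cost. If $\eta\ge(\log n)^{\omega(1)}/\sqrt t$, the adversary can make every SQ algorithm of polynomial cost fail.*
2. *Let $\eta=t^{-\beta}$ for fixed $0<\beta<1/2$, and let $\sigma\in(0,1/2)$ satisfy $H(\sigma)=1-2\beta$. Then $f$ can be recovered exactly with time and cost $n^{(\sigma+o(1))\log t}$. For each fixed $\gamma>0$, the adversary can make every SQ algorithm of cost at most $n^{(\sigma-\gamma)\log t}$ fail.*
3. *If $t^{-o(1)}\le\eta\le n^{O(1)}$, the conclusions of part 2 hold with $\sigma=1/2$, and with any inverse-polynomial error in place of exact recovery.*

*Proof.* For constant $s$ we have $\rho_s=\Theta(k^s/t)$. Under the first hypothesis of part 1, Theorem 4.6 applies for some constant $s$, and Lemma 4.1 gives the success probability. Under the second, Theorem 3.7 applies for every constant $s$.

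For fixed $\sigma'\in(0,1/2)$ and $s=\lfloor\sigma'k\rfloor$, standard binomial estimates give
$$k^{\pm2}\sqrt{\rho_s}=t^{-(1-H(\sigma'))/2+o(1)},\qquad\binom n{s+1}=n^{(\sigma'+o(1))\log t}.$$
In particular $\rho_s\le k^{-10}$. In part 2, Theorem 4.6 applies for every $\sigma'\in(\sigma,1/2)$, and Theorem 3.7 applies for every $\sigma'<\sigma$. In part 3, Theorem 3.7 applies for every $\sigma'<1/2$, and Theorem 4.7 gives the upper bound. □

### 5.2 Noisy labels

Now let $x$ be exactly uniform, and let its label be flipped with a probability of at most $\eta$ that may depend on $x$ and $f$. This is *Massart noise*. Queries are evaluated on the noisy labels, and error is measured against $f$.

**Theorem 5.2.** *Let $t,k$ be as in Section 2, and draw $f$ from $\mathcal M_n^{t,k}$ or $\mathcal D_n^{t,k}$.*

1. *Suppose $\rho_s\le k^{-10}$ and $\eta\ge k^2\sqrt{\rho_s}$. There are Massart noise of rate at most $\eta$, affecting only negative examples, and a valid oracle, against which every SQ algorithm of cost at most $\binom n{s+1}/(nt)^4$ fails.*
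2. *Suppose $2c+2\le s\le k/2$ and $\eta\le k^{-2}\sqrt{\rho_s}$. There is an SQ algorithm with time and cost $n^{s+O(1)}$ that, for every well-behaved $f$ and all Massart noise of rate at most $\eta$, outputs a DNF of error $O(k^2\eta^2/\rho_s)=o(1)$.*

*Hence parts 1 and 2 of Corollary 5.1 hold for Massart noise, with error $o(1)$ in place of exact recovery.*

*Proof.* For part 1 we may assume (3.1) and take $\eta=k^2\sqrt{\rho_s}=o(1)$. Then the weight $W$ of Section 3.3 satisfies $|W-1|\le\eta/2$. Put $\kappa=1-\eta/2$. Keep all positive labels, and keep the label of a negative example $x$ with probability $\kappa W(x)\in[1-\eta,1]$.

For a query $\psi$, define the query $\psi'(x,y)=(1-y)(\psi(x,0)-\psi(x,1))/2$. The expectation of $\psi$ on the noisy examples is
$$\mathbf E_x\psi(x,1)+2\kappa\,\mathbf E_x[W\psi'(x,f(x))].$$
Use $\mathbf E_x\psi(x,1)+2\kappa\,\mathbf E_R\psi'$ as the reference answer. It does not depend on $f$, and it is within $\eta$ of $\mathbf E_R\psi$.

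Now repeat the proof of Theorem 3.7, applying Lemma 3.6 to the queries $\psi'$ with $\tau'=\tau/(2n)$. With probability $1-o(1)$, the hypothesis disagrees with the noisy label with probability at least $\varepsilon_0-o(1)$. Its error against $f$ differs from this by at most $\eta=o(1)$.

For part 2, run one round of the algorithm of Section 4.2 with $F$ empty. In Step 3 the expectation is at most $\eta2^{-k}\le\tau$ for a term of $f$, and at least $(1-\eta)\alpha2^{-k}\ge4\tau$ for any other term. So this step is still correct.

Lemma 4.5 applies with $\nu(x)=\mathbf E[y\mid x]-f(x)$, and $\|\nu\|\le\eta$. Thus $O(k^22^k\eta^2/\rho_s)$ terms are missed, and each adds at most $2^{-k}$ to the error. The last assertion follows from the calculation in Corollary 5.1. □

## 6 Future work

We do not know how to base the hardness of the distributions $D_f$ on a standard computational assumption. Outside the SQ model the constant $\sigma$ may be improvable, since fast matrix multiplication gives such a saving for sparse noisy parities [16]. The more basic question is whether any polynomial-time algorithm tolerates distortion $t^{-1/2+\gamma}$ for some fixed $\gamma>0$.

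The exponent is $1/2$ for all distortions from constant to polynomial. It would be interesting to determine it for completely arbitrary target-dependent distributions, where it may depend on $\log t/\log n$.
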